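# The Secret-Bundle Approach to Online Proportionality up to One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A community that makes one decision after another would like every member to reach her proportional share up to one round (*Prop1*). When the decisions are made online and the valuations are unrestricted, no deterministic mechanism guarantees this, or any constant fraction of it, even with two candidates. We study randomized mechanisms when the number $n$ of agents is large and the valuations are fixed in advance, but revealed one round at a time. If every round has at most $n-n^{59/60}$ candidates, we give an online mechanism that satisfies **exact** Prop1, for all the agents together, with probability $1-\exp(-\Omega(n^{1/60}))$. For any number of candidates, a setting that includes the allocation of indivisible goods, a simpler mechanism satisfies $(1-o(1))$-Prop1 with probability $1-o(1)$. This factor is asymptotically optimal; the best earlier factor was about $0.382$. Neither guarantee depends on the number of rounds or on the range of the valuations.

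## 1 Introduction

Consider the residents of a town, who decide every week how to use the town hall. A resident may hardly care in one week and care a great deal in the next. Nobody knows which options will come up later, and past decisions cannot be undone. A resident cannot expect to get her way in a given week, but she can expect a fair part of the benefit over time.

Proportionality makes this expectation precise: each of the $n$ agents is entitled to $1/n$ of the utility that she would get by making all the decisions herself. Since this may be infeasible, Conitzer et al. [2] introduced Prop1, which lets an agent reach her share by changing one decision. They showed that a Prop1 outcome always exists.

Finding such an outcome online is a different matter. Kahana and Hazon [1] proved that no deterministic online mechanism satisfies Prop1. They recovered it by restricting the agents to Borda valuations, and proposed probabilistic mechanisms as a direction for the general case. Neoh and Teh [3] later ruled out every constant approximation by deterministic mechanisms. Work on randomized allocation of goods [4, 5, 6] has raised the factor attainable with high probability from $\Theta(1/\log n)$ to $(3-\sqrt5)/2-o(1)$.

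In this paper we show that, with many agents, randomization recovers all or almost all of Prop1. We assume throughout that the instance is fixed before the mechanism draws its random bits. We make three contributions.

1. **Exact Prop1.** For large $n$ and at most $n-n^{59/60}$ candidates per round, Prop1 itself is attainable with high probability (Theorem 3). The proof uses a feature of collective decisions: one decision can please two agents.
2. **The optimal asymptotic factor.** For any number of candidates, the factor $1-O(n^{-1/4}\sqrt{\log(n/\delta)})$ is attainable with probability $1-\delta$ (Theorem 2).
3. **Online rounding.** Any sufficiently small fractional shares can be rounded online so that, with high probability, each agent loses little more than the value of one round and a small fraction of her share (Theorem 1).

Table 1 compares the guarantees. Our mechanisms take polynomial time per round and use no predictions. The results are asymptotic in $n$, and we have not optimized the exponents.

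| Mechanism | Candidates | Prop1 factor | Probability |
|---|---|---|---|
| Any deterministic mechanism [3] | even $2$ | no positive constant | – |
| Independent lottery [4] | goods | $\Theta(1/\log(n/\delta))$ | $1-\delta$ |
| Deficit Allocation [5] | goods | $\Omega(1/\log\log(n/\delta))$ | $1-\delta$ |
| Ordered Scale Quota [6] | goods | $(3-\sqrt5)/2-o(1)$ | $1-n^{-c}$, fixed $c$ |
| **Theorem 2** | any number | $1-O(n^{-1/4}\sqrt{\log(n/\delta)})$ | $1-\delta$ |
| **Theorem 3** (large $n$) | $\le n-n^{59/60}$ | $1$ | $1-\exp(-\Omega(n^{1/60}))$ |

*Table 1: Online guarantees that do not depend on the number of rounds.*

## 2 Related Works

Sequences of collective decisions were studied offline by Conitzer et al. [2], online with the Nash welfare objective by Freeman et al. [7], and with approval ballots by Lackner [8]. We use the model of Kahana and Hazon [1].

Most results on online Prop1 concern indivisible goods. The impossibility of Neoh and Teh [3] holds for every $n\ge2$, even if each good is valued by at most two agents, so it applies to decisions with two candidates. It also applies to randomized mechanisms if the valuations may react to past outcomes, or if success is required with probability one [3, 6]. Hence a fixed instance and a positive failure probability are both necessary for our results. Deterministically, Du and Sun [9] obtain the factor $\Omega(1/\log(nT))$ for $T$ goods, and Neoh and Teh obtain $19/30$ if every agent's largest value is known in advance.

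The closest works are those of Choo et al. [4], Cohen et al. [5], and Chen and Long [6], listed in Table 1. If every good is valued by at most $m$ agents, the factor of Cohen et al. improves to $\Omega(\min\{1,n/(m\log\log(n/\delta))\})$. Their bounds, unlike ours, remain informative for small $n$ and extremely small $\delta$.

We build on several known ideas. Adding an item to the poorest bundle is Graham's list scheduling [10]. Chen and Long also let each agent sample goods and keep a fraction of the sample, although they treat each scale of values separately. Choosing among competitors with prescribed conditional probabilities, and showing that these rarely sum to much more than one, comes from online matching and edge coloring; see Cohen and Wajc [11] and the martingale analysis of Blikstad et al. [12]. Setting aside an agent's largest value appears in [4]. Theorem 1 is an online counterpart of the rounding theorem of Bezáková and Dani [13].

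## 3 Definitions

There are $n\ge2$ agents and $T$ rounds, each with at most $m$ candidates. In round $t$, agent $i$ reports a value $v_i^t(c)\ge0$ for every candidate $c$. An online mechanism then chooses a candidate $o^t$, without knowing $T$ or the later valuations. The utility of agent $i$ is $u_i(\boldsymbol o)=\sum_t v_i^t(o^t)$. All probabilities refer to the mechanism's random choices on a fixed instance.

In every round we fix a *favorite* of agent $i$, a candidate that she values most, and denote its value by $b_i^t$. Her proportional share is $Prop_i=\frac1n\sum_t b_i^t$.

**Definition 1.** An outcome satisfies *$\alpha$-Prop1* if every agent $i$ has a round $t$ with
$$u_i(\boldsymbol o)-v_i^t(o^t)+b_i^t\ \ge\ \alpha\cdot Prop_i .$$
Prop1 is the case $\alpha=1$.

Allocating an indivisible good is the special case in which the candidates are the possible recipients, and an agent values only the candidate that gives the good to her.

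## 4 Fairness and Capped Values

We first account for the one round that an agent may change. Let $H_i^t=\max_{s\le t}b_i^s$, with $H_i^0=0$. The *capped value* of round $t$ is $a_i^t=\min\{b_i^t,H_i^{t-1}\}$. Put
$$M_i^t=\max_{s\le t}a_i^s,\qquad P_i^t=\frac1n\sum_{s\le t}a_i^s .$$
We omit the superscript when $t=T$. Note that $M_i\le H_i$. Let $w_i$ be the sum of $a_i^t$ over the rounds in which the favorite of $i$ is chosen.

**Lemma 1.** *We have $Prop_i=P_i+H_i/n$. Moreover, by changing one round, agent $i$ can reach utility at least $w_i+H_i$.*

*Proof.* The identity $b_i^t-a_i^t=H_i^t-H_i^{t-1}$ gives the first claim. Call $t$ a record if this difference is positive. If her favorite is chosen in every record, her utility is already at least $w_i+H_i$.

Otherwise, change the last record $s$ in which her favorite is not chosen. Round $s$ now contributes $b_i^s=H_i^s$. The rounds in which her favorite was chosen include all later records, so they contribute at least $w_i+H_i-H_i^s$. ∎

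## 5 The Secret-Bundle Mechanism

In each round, the mechanism receives values $a_i^t\ge0$ and *shares* $x_i^t\ge0$ with $\sum_i x_i^t\le1$. It names at most one *winner*, whose favorite is chosen. If there is no winner, any candidate is chosen.

Every agent samples some of the rounds and divides them greedily among $K$ imaginary bundles. One of these bundles, drawn at the start, is real. Left alone, two agents would often want the same round for their real bundles. The mechanism prevents this by correlating their sampling coins, without changing the probability of any coin.

**Algorithm 1: Secret bundle (SB).** The parameters are $0<\varepsilon\le1/5$, $\ell\ge1$ and $K=\lceil\ell/\varepsilon^2\rceil$. Every share must be at most
$$\chi=\frac{\varepsilon^2}{32K\ell}.$$
Each agent $i$ has $K$ empty bundles and an independent, uniformly random secret $s_i\in\{1,\dots,K\}$. In round $t$:

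1. Find each agent's poorest bundle, breaking ties by index. Agent $i$ is *eligible* if this is bundle $s_i$.
2. Let $p_i^t=(1-\varepsilon)Kx_i^t$. The round is *jammed* if the sum of $p_i^t$ over the eligible agents exceeds $1$.
3. Draw coins $z_i^t\in\{0,1\}$ with $\Pr[z_i^t=1]=p_i^t$. If the round is not jammed, make the events $z_i^t=1$ of the eligible agents mutually exclusive. Draw all remaining coins independently.
4. Every agent with $z_i^t=1$ adds $a_i^t$ to her poorest bundle. If she is eligible, we say that she *requests* the round.
5. If the round is not jammed and there is a request, the requesting agent wins.

## 6 Concentration and Rounding

We use the following standard inequality. Suppose that $Z_t\in[0,B]$ has conditional mean $e_t$ given the past, where $B$ is a constant. Then
$$\Pr\Big[\sum_t Z_t<(1-\varepsilon)\sum_t e_t-\frac{B\ell}{\varepsilon}\Big]\le e^{-\ell}.\tag{1}$$
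Indeed, by convexity, the conditional mean of $e^{-\varepsilon Z_t/B}$ is at most $e^{-\varepsilon(1-\varepsilon)e_t/B}$. Thus $\exp\big(\frac\varepsilon B\sum_t((1-\varepsilon)e_t-Z_t)\big)$ has mean at most $1$, and Markov's inequality applies.

The main concern is that SB introduces correlations in every round, and the number of rounds is unbounded. The next lemma shows that a Chernoff bound survives for any $T$.

**Lemma 2.** *Let $s_i$ be independent seeds, and let $p_i^t\le1/2$ be constants. Suppose that, given the seeds and all earlier coins, each coin $z_i^t$ equals $1$ with probability $p_i^t$. Suppose also that, under the same conditioning, some of the coins of round $t$ are mutually exclusive, and the others are independent of these and of each other.*

*Let $f_i\in[0,1]$ be a function of $(s_i,z_i^1,\dots,z_i^T)$, and let $\mu=\sum_i\mathbb E f_i$. For $\nu\ge\mu$ and $0<\eta\le2$, each of the events*
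$$\sum_i f_i\ge\mu+\eta\nu,\qquad \sum_i f_i\le\mu-\eta\nu$$
*has probability at most $e^{-\eta^2\nu/32}$.*

*Proof.* Since the conditional probabilities are constants, the seed and the coins of any one agent are mutually independent. Let $N_i^t=\mathbb E[f_i\mid s_i,z_i^1,\dots,z_i^t]$. For $|\lambda|\le1/8$, define
$$g(y)=\lambda y+8\lambda^2y(1-y).$$
On $[0,1]$ we have $|g'|\le2|\lambda|$ and $g''=-16\lambda^2$. We show that $\exp(\sum_i g(N_i^t))$ is a supermartingale.

Condition on the seeds and on all coins before round $t$, and write $p_i=p_i^t$. Let $y_{i0}$ and $y_{i1}$ be the values of $N_i^t$ when $z_i^t=0$ and $z_i^t=1$, so that $N_i^{t-1}=(1-p_i)y_{i0}+p_iy_{i1}$. Put $d_i=g(y_{i1})-g(y_{i0})$. Then $|d_i|\le2|\lambda|\,|y_{i1}-y_{i0}|\le1/4$. Since $g$ is quadratic and $p_i\le1/2$,
$$g(y_{i0})+p_id_i=g(N_i^{t-1})-8\lambda^2p_i(1-p_i)(y_{i1}-y_{i0})^2\le g(N_i^{t-1})-p_id_i^2 .$$
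Using $e^{d_i}-1\le d_i+d_i^2$, we get
$$g(y_{i0})+p_i(e^{d_i}-1)\le g(N_i^{t-1}).\tag{2}$$
If $E$ is the set of agents whose coins are mutually exclusive, then
$$\mathbb E\,e^{\sum_i d_iz_i^t}=\Big(1+\sum_{i\in E}p_i(e^{d_i}-1)\Big)\prod_{i\notin E}\big(1+p_i(e^{d_i}-1)\big)\le\exp\Big(\sum_i p_i(e^{d_i}-1)\Big).$$
As $g(N_i^t)=g(y_{i0})+d_iz_i^t$, this and (2) prove the supermartingale property.

The function $e^g$ is concave on $[0,1]$, because $g''+(g')^2\le0$. The variables $N_i^0$ are independent, and $g(f_i)\ge\lambda f_i$. Therefore
$$\mathbb E\,e^{\lambda\sum_i f_i}\le\prod_i\mathbb E\,e^{g(N_i^0)}\le e^{\sum_i g(\mathbb Ef_i)}\le e^{\lambda\mu+8\lambda^2\nu}.$$
Markov's inequality with $\lambda=\pm\eta/16$ completes the proof. ∎

**Theorem 1.** *Run SB on a fixed sequence of values and shares, with every share at most $\chi$. Let $X_i=\sum_t x_i^ta_i^t$ and $M_i=\max_t a_i^t$. Then:*

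1. *Agent $i$ requests round $t$ with probability $(1-\varepsilon)x_i^t$.*
2. *Each round is jammed with probability at most $e^{-\ell}$.*
3. *Except with probability $(1+K/\varepsilon)e^{-\ell}$, the rounds won by agent $i$ have total value at least $(1-3\varepsilon)X_i-(1+\varepsilon)M_i$.*

*Proof.* The coins satisfy the assumptions of Lemma 2. An agent's poorest bundle depends only on her own coins, which are independent of her secret. Hence she is eligible with probability exactly $1/K$, which gives part 1.

For part 2, let $f_i=p_i^t/(K\chi)$ if $i$ is eligible in round $t$, and $f_i=0$ otherwise. With $\nu=1/(K\chi)$, we have $\mu\le(1-\varepsilon)\nu$, and a jam means that $\sum_i f_i>\nu$. By Lemma 2, this has probability at most $e^{-\varepsilon^2\nu/32}=e^{-\ell}$.

For part 3, let $S=\sum_t a_i^tz_i^t$. By (1), except with probability $e^{-\ell}$,
$$\frac SK\ge(1-\varepsilon)^2X_i-\frac{M_i\ell}{\varepsilon K}\ge(1-2\varepsilon)X_i-\varepsilon M_i .$$
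Since values are always added to a poorest bundle, any two of her bundles differ by at most the largest value seen so far. Her secret bundle is thus worth at least $S/K-M_i$.

She wins every round of that bundle that is not jammed. A jam is determined before the coins of the round are drawn, so the expected value lost to jams is at most $\sum_t a_i^tp_i^te^{-\ell}\le KX_ie^{-\ell}$. By Markov's inequality, the loss exceeds $\varepsilon X_i$ with probability at most $Ke^{-\ell}/\varepsilon$. ∎

## 7 Any Number of Candidates

Equal shares already give the optimal asymptotic factor.

**Theorem 2.** *For every $n$ and $0<\delta<1$, there is an online mechanism that, on every fixed instance, satisfies $\alpha$-Prop1 with probability at least $1-\delta$, where*
$$\alpha=1-\frac{15\sqrt{\ln(n^2/\delta)}}{n^{1/4}} .$$

*Proof.* Let $\ell=\ln(n^2/\delta)$ and $\varepsilon=(64\ell^2/n)^{1/4}$. Then $\alpha\le1-5\varepsilon$, so there is nothing to prove unless $\varepsilon\le1/5$. Run SB on the capped values, with all shares equal to $1/n$. Since $K\le2\ell/\varepsilon^2$, we have $1/n\le\chi$. This also implies $1+K/\varepsilon\le n$.

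By Theorem 1, except with probability $n^2e^{-\ell}=\delta$, every agent satisfies
$$w_i+H_i\ge(1-3\varepsilon)P_i-\varepsilon H_i .$$
If $Prop_i\le H_i$, Lemma 1 already gives Prop1 for agent $i$. Otherwise, the right-hand side is at least $(1-4\varepsilon-1/n)Prop_i\ge(1-5\varepsilon)Prop_i$, and Lemma 1 gives the claim. ∎

## 8 Fewer Candidates than Agents

We now remove the approximation.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some online mechanism has the following property. On every fixed instance with $m\le n-n^{59/60}$, its outcome satisfies Prop1 with probability at least $1-\exp(-c\,n^{1/60})$.*

Theorem 1 would give exact Prop1 if every share were slightly larger than $1/n$. Such shares sum to more than one, so some agents must accept a discount. When $m<n$, some agents have a common favorite, and one decision serves two of them. An agent who benefits in this way can afford a discount in later rounds. We need the discounts to be large enough in almost every round, while costing each agent hardly more than she received.

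### 8.1 The Mechanism

Set
$$\theta=n^{-1/60},\qquad\sigma=\theta^{11},\qquad\bar x=\frac{1+\sigma}{n},\qquad h=\lfloor\theta n/4\rfloor .$$
We assume that $n$ is large; in particular, $h\ge\theta n/5$. All hidden constants are absolute. A probability is *negligible* if it is $\exp(-\Omega(1/\theta))$. A negligible probability stays negligible when multiplied by a fixed power of $n$.

**Teams.** At the start, each agent joins team $A$ or team $B$ by an independent fair coin. Except with negligible probability, the split is *balanced*: each team has between $0.4n$ and $0.6n$ members. If it is not, the mechanism acts arbitrarily. Each team has its own run of SB on the capped values, with $\varepsilon=\theta^{12}$ and $\ell=1/\theta$. Thus $K=\Theta(\theta^{-25})$ and $\chi=\Theta(\theta^{50})$.

**Pairs.** In each round there are at least $(n-m)/2\ge2h$ disjoint pairs of agents with a common favorite. Call $a_i^t$ *large* if $a_i^t>\theta^6M_i^t$, and *small* otherwise. We keep exactly $h$ of the pairs, by a deterministic rule that ignores the teams.

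- If at least $h$ pairs have two large values, keep $h$ of these. The round is *heavy*.
- Otherwise, keep $h$ pairs that contain a small value, and order each pair so that its first member has a small value. The round is *light*.

Every agent's share $x_i^t$ is $\bar x$, except for the discounts below.

**Discounts in light rounds.** Let $\varphi=10\theta^8$. In a light round, each kept pair will win a lottery with probability $\varphi/n$. Define
$$q_1=1+\theta^2,\quad L_1=\lfloor(1-2\theta^2)n\rfloor,\qquad q_2=2,\quad L_2=\lfloor4\theta^2n\rfloor,$$
and let $r_k=1-(1-\varphi/n)^{L_k}$ for $k=1,2$.

For each $k$ and each integer $j$, agent $i$ has a *ledger*. It lists the light rounds in which she is the $k$-th member of a kept pair and $a_i^t\in[q_k^j,q_k^{j+1})$. For each $k$, rounds of value zero have a ledger of their own. A ledger is cut into consecutive blocks of $L_k$ entries.

- In the first block of a ledger, her share is $(1-r_k)\bar x$.
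- In a later block, her share is $0$ if she won a lottery in the preceding block of that ledger, and $\bar x$ otherwise.

**Discounts in heavy rounds.** Cut the sequence of all heavy rounds into consecutive blocks of $L=\lfloor\theta^2n\rfloor$ rounds. An agent of $B$ receives a *gift* in a heavy round if her partner in a kept pair belongs to $A$ and wins that round.

Let $Y_i^t=M_i^t+P_i^t$. In the first block, all agents are *busy*. For a round $t$ in a later block, let $t_0$ be the first round of the preceding block. Agent $i$ is *busy* at $t$ if $Y_i^t-Y_i^{t_0}>M_i^{t_0}$, and *calm* otherwise. This depends only on the instance. A calm agent satisfies
$$M_i^t\le2M_i^{t_0},\qquad\sum_{s=t_0}^t a_i^s\le2nM_i^{t_0}.\tag{3}$$
Let $\gamma=30\theta^{10}$ and $\kappa=\theta^7/40$.

- A busy agent has share $(1-\gamma)\bar x$.
- A calm agent of $B$ who received $g$ gifts in the preceding block has share $\max\{0,1-\kappa g\}\,\bar x$.

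**The decision.** Let $\beta^t=h\varphi/n$ in a light round and $\beta^t=0$ in a heavy round. Put
$$\pi_A^t=\sum_{i\in A}x_i^t,\qquad\pi_B^t=1-\beta^t-\pi_A^t .$$
For a balanced split, $0.3\le\pi_A^t\le0.65$ and $\pi_B^t\ge0.3$. The round is *overbooked* if $\beta^t+\sum_i x_i^t>1$. Draw one of three labels:

- With probability $\beta^t$, a uniformly random kept pair wins the lottery, and its favorite is chosen.
- With probability $\pi_A^t$, the run of team $A$ decides, with shares $x_i^t/\pi_A^t$.
- With probability $\pi_B^t$, the run of team $B$ decides, with shares $x_i^t/\pi_B^t$. If the round is overbooked, these shares are replaced by zero.

A run that does not decide receives zero shares. The shares passed to a run sum to at most $1$, and each is at most $4/n\le\chi$.

Call the split, the labels and the lottery draws the *outer randomness*. It depends on neither run, and the run of $A$ does not depend on the run of $B$. Given the outer randomness, the run of $A$ therefore has a fixed input. Given the run of $A$ as well, so does the run of $B$. Under these conditionings, Theorem 1 and Lemma 2 apply to each run.

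### 8.2 The Analysis

We first show that the discounts are affordable. Let $G_i$ be the total capped value of the lotteries won and the gifts received by agent $i$.

**Lemma 3.** *In every execution with a balanced split,*
$$\sum_t(\bar x-x_i^t)\,a_i^t\le G_i+O(\theta^{12})\,Y_i .$$

*Proof.* We consider the four kinds of discounts.

*A block after a lottery win.* If the win had value $a$, the block costs at most $\bar xL_kq_ka\le a$. Each win pays for at most one block.

*The first blocks of the ledgers.* For $k=1$, all values are at most $\theta^6M_i$, so the upper endpoints of the value intervals in use sum to $O(\theta^4)M_i$. Also, $r_1\bar xL_1=O(\theta^8)$. For $k=2$, the upper endpoints sum to at most $4M_i$, and $r_2\bar xL_2=O(\theta^{12})$. The total cost is $O(\theta^{12})M_i$.

*Calm rounds after $g$ gifts.* By (3), these rounds of a block cost at most $\bar x\kappa gL\cdot2M_i^{t_0}\le g\,\theta^6M_i^{t_0}$. Each of the $g$ gifts had a large value, so it was worth at least $\theta^6M_i^{t_0}$.

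*Busy rounds.* Outside the first block, a busy round satisfies
$$a_i^t\le M_i^{t_0}+(Y_i^t-Y_i^{t_0})\le2(Y_i^t-Y_i^{t_0}).$$
The time intervals spanned by two consecutive blocks cover each round at most twice. Hence the values of all busy rounds sum to at most $L(M_i+4Y_i)$. Their cost is at most $5\gamma\bar xLY_i=O(\theta^{12})Y_i$. ∎

Next, we show that the discounts are large enough.

**Lemma 4.** *For every round $t$, the probability that the split is balanced and $t$ is overbooked is negligible, uniformly over $t$ and over instances.*

*Proof.* It suffices to show that the total discount $\sum_i(\bar x-x_i^t)$ is at least $\beta^t+\sigma$, except with negligible probability.

**Light rounds.** Fix a balanced split and $k\in\{1,2\}$. For each of the $h$ agents who are $k$-th members in round $t$, let $f_i=1-x_i^t/\bar x$. Then $\mathbb Ef_i=r_k$, and $f_i$ depends only on the earlier lotteries that $i$ won as a $k$-th member. In any one round, such wins are mutually exclusive and have fixed conditional probabilities.

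Lemma 2 gives $\sum_i f_i\ge(1-\theta^2/4)hr_k$, except with probability $\exp(-\Omega(\theta^4hr_k))\le\exp(-\Omega(\theta^{15}n))$, which is negligible. Moreover,
$$r_1+r_2\ge(1-\varphi)\,\varphi\,\frac{L_1+L_2}{n}\ge\varphi(1+\theta^2).$$
The total discount is thus at least $\beta^t(1+\theta^2/2)$. Since $\beta^t\ge2\theta^9$, this is at least $\beta^t+\sigma$.

**Heavy rounds with at least $h/6$ busy agents.** The discount is at least $\gamma h/(6n)\ge\sigma$. This case includes the first block.

**Other heavy rounds.** Consider the preceding block. By Chernoff bounds, the following hold except with negligible probability:

- In each of its rounds, at least $h/3$ kept pairs have one member in each team.
- At least $L/4$ of its rounds are labeled $A$.

Condition on outer randomness with a balanced split and these properties. An *opportunity* is a triple $(s,i,j)$ in which $s$ is a round of the preceding block labeled $A$, the agents $i\in A$ and $j\in B$ form a kept pair in round $s$, and both are calm at $t$. There are at least $(L/4)(h/6)$ opportunities.

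An opportunity is *taken* if $i$ requests round $s$. By Theorem 1, this has probability between $1/n$ and $4/n$. We show that many opportunities are taken, and that no agent accounts for too many of them.

First consider an agent $i\in A$ who has an opportunity, and write $M=M_i^{t_0}$. Since she is calm and has a large value in the block, $M>0$. Her coins are independent and have probabilities at most $4K/n$. By (3), the value $S$ that she samples in rounds $t_0,\dots,t$ has mean at most $8KM$, and each term is at most $2M$. Hence $S\le16KM$, except with probability $e^{-\Omega(K)}$.

Her secret bundle is at most $M$ below the average of her bundles before these rounds, and at most $2M$ above it afterwards. It therefore grows by at most $S/K+3M\le19M$. Each opportunity that she takes adds more than $\theta^6M$. So, except with negligible probability, every agent $i\in A$ takes a number $N_i\le D$ of opportunities, where $D=20\theta^{-6}$.

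We have $\sum_i\mathbb EN_i\ge Lh/(24n)$ and $N_i\le L$. It follows that $\sum_i\mathbb E\min\{N_i,D\}\ge Lh/(25n)$. Lemma 2, applied to $f_i=\min\{N_i,D\}/D$, gives
$$\sum_{i\in A}N_i\ge\frac{Lh}{50n},\tag{4}$$
except with probability $\exp(-\Omega(\theta^9n))$.

Now fix $j\in B$, and let $N_{ij}$ count the taken opportunities that involve both $i$ and $j$. Then $\sum_i\mathbb EN_{ij}\le4L/n\le1$. Apply Lemma 2 to $f_i=\min\{N_{ij},D\}/D$, with $\nu=1/\theta$ and $\eta=1$, and recall that $N_{ij}\le N_i\le D$. Except with negligible probability, every $j\in B$ satisfies
$$\sum_{i\in A}N_{ij}\le\frac{2D}{\theta}=\frac1\kappa.\tag{5}$$

Finally, by Theorem 1, the probability that the run of $A$ is jammed in one of the $L$ rounds of the block is negligible. If there is no such jam, every taken opportunity is a gift. By (5), each of them contributes $\kappa\bar x$ to the discount in round $t$. By (4), the total discount is at least $\kappa\bar xLh/(50n)=\Omega(\theta^{10})$, which exceeds $\sigma$. ∎

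The two lemmas give the theorem.

*Proof of Theorem 3.* Fix an agent $i$, and let $X_i=\sum_t x_i^ta_i^t\le2P_i$. Except with negligible probability, the split is balanced and the following three statements hold.

1. The overbooked rounds contribute at most $\varepsilon P_i$ to $X_i$. Indeed, by Lemma 4, their expected contribution is a negligible multiple of $P_i$, and Markov's inequality applies.
2. The fractional value passed to her team's run is at least $(1-\varepsilon)(X_i-\varepsilon P_i)-\varepsilon M_i$. Indeed, the amount passed in a round is at most $4M_i/n$, and its conditional mean is $x_i^ta_i^t$ whenever the round is not overbooked. The claim follows from (1), since $4\ell/(\varepsilon n)\le\varepsilon$.
3. Part 3 of Theorem 1 holds for her in that run.

As $\varepsilon=\theta^{12}$, the rounds that she wins in her team's run are then worth at least $X_i-M_i-O(\theta^{12})Y_i$. Her lotteries and gifts occur in rounds with other labels, so they add $G_i$. By Lemma 3,
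$$w_i\ge G_i+X_i-M_i-O(\theta^{12})Y_i\ge(1+\sigma)P_i-M_i-O(\theta^{12})Y_i .$$

If $Prop_i\le H_i$, Lemma 1 gives Prop1 for agent $i$. Otherwise $P_i\ge H_i/2$, and so $Y_i\le3P_i$. Since $\sigma=\theta^{11}$ and $1/n=\theta^{60}$, for large $n$ we get
$$w_i+H_i\ge P_i+\big(\theta^{11}-O(\theta^{12})\big)P_i\ge P_i+\frac{2P_i}{n}\ge P_i+\frac{H_i}{n}=Prop_i .$$
Lemma 1 and a union bound over the agents complete the proof. ∎

**Corollary 4.** *For large $n$, the guarantee of Theorem 3 holds for any fixed sequence of indivisible goods in which each good is positively valued by at most $n-n^{59/60}$ agents. In both settings, if $T\le\exp(n^{1/61})$, then with probability $1-\exp(-\Omega(n^{1/60}))$, Prop1 holds after every round.*

*Proof.* For goods, take as candidates the agents who value the good, or one arbitrary agent if nobody does. For the second claim, the mechanism does not use $T$, so we may apply Theorem 3 to every prefix and take a union bound. ∎

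## 9 Conclusions and Future Work

On a fixed instance with many agents, not knowing the future costs very little proportionality. With high probability, the secret-bundle mechanism attains a $1-o(1)$ fraction of Prop1 for arbitrary valuations and any number of rounds. If the agents also outnumber the candidates by at least $n^{59/60}$, Prop1 itself is attainable with high probability.

The main question that remains is whether exact Prop1 is attainable with probability $1-o(1)$ when $m\ge n$, and in particular for goods that every agent values. Our proof does not cover this case, since there may be no common favorites to pay for the rounding loss. It would also be interesting to find the best rate of convergence in Theorem 2, and the best success probability for a small group of agents.
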